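\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}

\title{On the feasibility of sampled-data model predictive control with prescribed performance: a short proof}
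\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the feasibility theorem of Dennst\"adt, Lanza, and Worthmann for sampled-data model predictive control of relative-degree-one systems with prescribed error bounds. The switching controller behind the original proof is replaced by a linear sample-and-hold feedback, whose analysis reduces to one matrix inequality. We assume that the error starts within its bounds and that the plant follows the predicted response, which is automatic if responses are unique. Then, for an explicit input bound and step length, every optimal control problem of the scheme has a feasible point, and the error stays within its bounds. Minimizers exist if the operator in the dynamics is also continuous. The original proof uses such continuity without stating it, and an example shows that the theorem is false without it.
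\end{abstract}

\section{Introduction}
A model predictive control (MPC) scheme is well defined only if each of its optimal control problems (OCPs) can be solved. The usual guarantees come from terminal conditions or long horizons, see~\cite{GP}. Funnel MPC~\cite{BKW,BDIW} needs neither. It relies on the structure that underlies funnel control~\cite{IRS}, namely a sign-definite input gain and stable internal dynamics, to keep a tracking error within time-varying bounds.

Dennst\"adt, Lanza, and Worthmann~\cite[Thm.~3.1]{DLW} carried this result over to piecewise constant inputs. Their proof has two external ingredients. Admissible inputs are supplied by the main theorem on the sampled-data funnel controller of~\cite{Lanza}, which is switched off below an error threshold and is nonlinear above it. Minimizers are obtained by adapting several steps of~\cite[Thm.~4.6]{BDIW}. The later treatment in~\cite[Sec.~5.2]{Thesis} also builds on a zero-order-hold funnel controller.

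Two recent works address neighbouring questions. An event-triggered funnel controller for systems with identity input gain is given in~\cite{SB}. In~\cite{BGM}, Euler discretizations of a funnel-controlled system with scalar gain are shown to respect the funnel at the grid points. The one-step estimate there balances the same three rates as ours (drift, reference, and funnel boundary), but does not concern held inputs or the behaviour between samples.

In this paper, we prove the theorem of~\cite{DLW} without a funnel controller. At a sampling instant $t_i$, we hold an input proportional to the error $e(t_i)$. At every time of the following sampling interval, the error then equals $(I-sG)e(t_i)$ plus a drift term, where $s$ is proportional to the elapsed time and $G$ is the \emph{mean} input gain. A mean of positive definite matrices is positive definite, so $I-sG$ is a contraction for small $s$, and the contraction absorbs the drift. No threshold, case distinction, or exit time is needed. The contraction inequality is classical: it is the one used for strongly monotone operators in~\cite{Zar,LS}, and it also appears in the error analysis of~\cite{BGM}. Our contribution is its application to the mean gain. Minimizers are found by the usual compactness argument, as in~\cite{BDIW,DLW}, which we give in full.

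The statement printed in~\cite{DLW} needs three provisos. First, the initial error must lie in the funnel. Second, if responses are not unique, the plant must follow the predicted one. Both are implicit there. Third, the hypotheses of~\cite{DLW} do not guarantee that the OCP attains its infimum, as we show by a counterexample. For this assertion, and only for it, we assume that the operator in the dynamics is continuous. This is what the limit passage in~\cite{DLW} relies on, and it holds for state-space systems with locally Lipschitz internal dynamics.

Section~\ref{Sec:Class} fixes the setting, and Section~\ref{Sec:MPC} contains the algorithm and Theorem~\ref{Th:Main}. Section~\ref{Sec:Examples} examines the bounds and the provisos, and Section~\ref{Sec:Conclusion} concludes. All proofs are in the appendix.

\textbf{Nomenclature.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the essential supremum norm, $\cB_r$ for the closed ball of radius $r$ about the origin, and $I$ for the identity matrix. The symbols $\cC$, $L^\infty_{\mathrm{loc}}$, and $W^{1,\infty}$ denote continuous, locally essentially bounded, and bounded Lipschitz functions, respectively.

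\section{System class and control objective}\label{Sec:Class}
We recall the setting of~\cite{DLW}.

\subsection{System class}
For $t_0,\sigma\ge0$, the input $u(t)\in\R^m$ and the output $y(t)\in\R^m$ are related by
\begin{equation}\label{eq:Sys}
\begin{aligned}
\dot y(t)&=f(\oT(y)(t))+g(\oT(y)(t))u(t),\\
y|_{[t_0-\sigma,t_0]}&=y^0\in\cC([t_0-\sigma,t_0],\R^m).
\end{aligned}
\end{equation}

\begin{definition}\label{Def:Class}
We write $(f,g,\oT)\in\mathcal N^m$ if $f:\R^q\to\R^m$ and $g:\R^q\to\R^{m\times m}$ are continuous, $\langle z,g(\xi)z\rangle>0$ for all $\xi$ and all $z\ne0$, and the operator
\[
\oT:\cC([t_0-\sigma,\infty),\R^m)\to L^\infty_{\mathrm{loc}}([t_0,\infty),\R^q)
\]
satisfies the following.
\begin{itemize}
\item \emph{Causality}: if $y_1=y_2$ on $[t_0-\sigma,t]$, then $\oT(y_1)=\oT(y_2)$ on $[t_0,t]$.
\item \emph{Local Lipschitz property}: for each $t\ge t_0$ and each continuous $y$ on $[t_0-\sigma,t]$, there are $\Delta,\rho,c>0$ such that
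\[
\esssup_{[t,t+\Delta]}\|\oT(y_1)-\oT(y_2)\|\le c\sup_{[t,t+\Delta]}\|y_1-y_2\|
\]
for all continuous extensions $y_1,y_2$ of $y$ whose distance from $y(t)$ is less than $\rho$ on $[t,t+\Delta]$.
\item \emph{Bounded-input bounded-output (BIBO) property}: for each $c_0>0$ there is $c_1>0$ such that $\|y\|_\infty\le c_0$ implies $\|\oT(y)\|_\infty\le c_1$.
\end{itemize}
\end{definition}

The matrix $g(\xi)$ need not be symmetric. By causality, $\oT$ also acts on continuous functions on $[t_0-\sigma,b]$, which we extend constantly beyond $b$. Solutions of~\eqref{eq:Sys} are understood in the sense of Carath\'eodory and are called \emph{responses} to $u$. Their existence is standard, cf.~\cite{IRS}, and is taken for granted in~\cite{DLW}. We use it in the following form.

\begin{lemma}\label{Lem:Exist}
Let $(f,g,\oT)\in\mathcal N^m$ with $f$ and $g$ bounded, let $t_0\le a<b$, and let $v\in\R^m$. Every continuous function on $[t_0-\sigma,a]$ has a continuous extension $y$ to $[t_0-\sigma,b]$ that solves the differential equation in~\eqref{eq:Sys} on $[a,b]$ with $u\equiv v$.
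\end{lemma}

The local Lipschitz property only compares functions with a common past, and only for a short time. It does not imply continuity in the following sense.

\begin{definition}\label{Def:Cont}
We call $\oT$ \emph{continuous} if, for every $b>t_0$, we have $\oT(y_n)\to\oT(y)$ in measure on $[t_0,b]$ whenever the continuous functions $y_n$ coincide on $[t_0-\sigma,t_0]$ and converge uniformly to $y$ on $[t_0-\sigma,b]$.
\end{definition}

\begin{remark}
For a state-space system in input/output form, $\oT(y)=(y,\eta)$, where $\eta$ solves the internal dynamics $\dot\eta=p(y,\eta)$ with a fixed initial value. If $p$ is locally Lipschitz, this operator is continuous by Gr\"onwall's inequality. Delay operators $\oT(y)(t)=\phi(y(t),y(t-\sigma))$ with continuous $\phi$ are continuous as well. Operators containing a relay need not be.
\end{remark}

\subsection{Control objective}
Let $\yr\in W^{1,\infty}(\R_{\ge0},\R^m)$ be a reference, and let the funnel boundary $\psi$ belong to
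\[
\mathcal G:=\{\psi\in W^{1,\infty}(\R_{\ge0},\R)\mid \inf\psi>0\}.
\]
The error $e:=y-\yr$ is required to satisfy $\|e(t)\|\le\psi(t)$ for all $t\ge t_0$. Equivalently, $y(t)$ must lie in
\[
\cD_t:=\{z\in\R^m\mid\|z-\yr(t)\|\le\psi(t)\}.
\]
In particular, $y^0(t_0)\in\cD_{t_0}$ is necessary.

\section{Sampled-data MPC}\label{Sec:MPC}
The scheme of~\cite{DLW} optimizes over inputs that are held between prescribed instants.

\begin{definition}
A \emph{partition} is a sequence $\cP=(t_i)_{i\in\N_0}$ that starts at $t_0$ and increases strictly to infinity. Its norm is $|\cP|:=\sup_i(t_{i+1}-t_i)$. A \emph{step function} is a function that is constant on the part of each $[t_i,t_{i+1})$ that lies in its domain.
\end{definition}

Any continuous $\tilde\ell:\R_{\ge0}\times\R^m\times\R^m\to\R_{\ge0}$ defines a stage cost
\[
\ell(t,y,u):=\begin{cases}\tilde\ell(t,y,u),&y\in\cD_t,\\ \infty,&y\notin\cD_t.\end{cases}
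\]

\begin{algo}[Sampled-data MPC~\cite{DLW}]\label{Algo}\ \\
\textbf{Given:} system~\eqref{eq:Sys}, $\yr$, $\psi$, $\tilde\ell$, an input bound $u_{\max}>0$, and a step length $\tau>0$.\\
\textbf{Set} $\hat t:=t_0$. Pick a time shift $\delta>0$, a horizon $T\ge\delta$, and a partition $\cP$ with $|\cP|\le\tau$ that includes all points $t_0+k\delta$, $k\in\N_0$.\\
\textbf{Steps:}
\begin{enumerate}
\item Let $\hat y$ be the output recorded on $[t_0-\sigma,\hat t]$.
\item Find a minimizer $(u^\star,y^\star)$ of
\begin{equation}\label{eq:OCP}
J(u,y):=\int_{\hat t}^{\hat t+T}\ell(t,y(t),u(t))\dd t
\end{equation}
among all pairs of a step function $u:[\hat t,\hat t+T)\to\cB_{u_{\max}}$ and a response $y$ to $u$ that continues $\hat y$ to $[t_0-\sigma,\hat t+T]$.
\item Use $u_{\mathrm{MPC}}:=u^\star$ on $[\hat t,\hat t+\delta)$, with output $y^\star$. Replace $\hat t$ by $\hat t+\delta$ and repeat.
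\end{enumerate}
\end{algo}

\begin{remark}\label{Rem:Response}
In~\cite{DLW}, one symbol denotes ``the'' response to $u$, both in the prediction and in the plant. If responses are unique, Algorithm~\ref{Algo} is exactly the scheme given there. Since $f$ and $g$ are merely continuous, uniqueness may fail. Steps~2 and~3 fix the meaning in that case: closed-loop solutions consist of the predicted responses.
\end{remark}

\begin{theorem}\label{Th:Main}
Let $(f,g,\oT)\in\mathcal N^m$, $\psi\in\mathcal G$, $\yr\in W^{1,\infty}(\R_{\ge0},\R^m)$, and $y^0\in\cC([t_0-\sigma,t_0],\R^m)$ with $y^0(t_0)\in\cD_{t_0}$. There exist $u_{\max},\tau>0$ such that the following holds for all choices of $\tilde\ell$, $\delta$, $T$, and $\cP$ in Algorithm~\ref{Algo}.

If $\oT$ is continuous, the algorithm is initially and recursively feasible: at every $\hat t\in t_0+\delta\N_0$, the OCP~\eqref{eq:OCP} has a minimizer of finite cost, whichever minimizers were chosen before. The closed loop, in the sense of Remark~\ref{Rem:Response}, has a global solution, and each of its solutions satisfies
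\begin{enumerate}
\item[(i)] $\|u_{\mathrm{MPC}}(t)\|\le u_{\max}$ for all $t\ge t_0$,
\item[(ii)] $\|y(t)-\yr(t)\|\le\psi(t)$ for all $t\ge t_0$.
\end{enumerate}
Without continuity of $\oT$, all of this remains true if ``minimizer'' is replaced by ``pair of finite cost'', both here and in Step~2 of the algorithm.
\end{theorem}

The proof, given in the appendix, has one essential step. Lemma~\ref{Lem:Step} shows that holding the input $-\beta e(t_i)/\psi(t_i)$ for a suitable constant $\beta$ carries any trajectory that has stayed in the funnel through one more sampling interval. Repeating this step produces a pair of finite cost, and the Arzel\`a--Ascoli theorem produces a minimizer. Explicit values of $u_{\max}$ and $\tau$ are given in~\eqref{eq:Bounds}.

\section{Examples}\label{Sec:Examples}
Throughout this section, $t_0=0$, $\psi\equiv1$, and $\yr\equiv0$. We begin with the bounds, using the constants of the appendix.

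\begin{example}
In~\cite[(12), (13)]{DLW}, the requirements are $\beta>2\kappa/g_{\min}$, a bound $u_{\max}$ larger than $\beta$, and $\tau\le\kappa/(\kappa+g_{\max}\beta)^2$. For the same $\beta$, condition~\eqref{eq:Bounds} permits $u_{\max}=\beta$ and $\tau=2\kappa/(g_{\max}\beta)^2$, which is more than twice as long. It also permits every $u_{\max}>\kappa/g_{\min}$. This threshold cannot be lowered in general. Indeed, for the scalar system $\dot y=\kappa+g_{\min}u$, every input with $\|u\|_\infty<\kappa/g_{\min}$ drives $y$ to infinity.
\end{example}

Next we show that the hypotheses printed in~\cite[Thm.~3.1]{DLW} do not yield a minimizer, even if responses are unique.

\begin{example}\label{Ex:Relay}
Given a horizon $T$, fix $\sigma\in(0,T)$ and consider the scalar system with a delayed relay
\[
\dot y=\oT(y)+u,\qquad
\oT(y)(t):=\begin{cases}1,&y(t-\sigma)\le0,\\0,&y(t-\sigma)>0,\end{cases}
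\]
with $y^0(t)=-t$ on $[-\sigma,0]$ and $\tilde\ell=y^2+u^2$. The operator is causal and bounded. It has the local Lipschitz property with $\Delta=\sigma$, because $\oT(y)$ on $[t,t+\sigma]$ depends only on the past of $y$ at time $t$. So the system belongs to $\mathcal N^1$, and its responses are unique by the method of steps.

Let $u_{\max}$, $\tau$, and $\cP$ be arbitrary, and let $\hat t=0$. For $0<\varepsilon\le\min\{u_{\max},1/T\}$, the input $u\equiv\varepsilon$ has the response $y(t)=\varepsilon t$ and the cost $\varepsilon^2(T+T^3/3)$. Hence the infimum of~\eqref{eq:OCP} is zero. A pair of zero cost has $u=0$ and $y=0$ on $[0,T)$. But then $\dot y=1$ on $(\sigma,T)$, a contradiction. Thus the first OCP has no minimizer.

As $\varepsilon\to0$, the responses converge uniformly, but not to the response of the limiting input. This is the inference in Step~2 of the proof in~\cite{DLW} that requires continuity of $\oT$.
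\end{example}

Finally, a convention such as that of Remark~\ref{Rem:Response} is needed for~(ii).

\begin{example}
Let $\dot y=2\sqrt{|y|}+u$, $y(0)=0$, and $\tilde\ell=y^2+u^2$. The pair $(u,y)=(0,0)$ is optimal. However, $y(t)=t^2$ is another response to $u=0$, and for $\delta>1$ it leaves the funnel before the next optimization.
\end{example}

\section{Conclusion}\label{Sec:Conclusion}
Feasibility of the sampled-data scheme of~\cite{DLW}, started in the funnel and with the plant following its prediction, is a consequence of one contraction estimate for the mean input gain. Continuity of the operator is needed only to attain the minimum, and there it cannot be omitted. We have not investigated whether the argument extends to higher relative degree.

\appendix
Let the hypotheses of Theorem~\ref{Th:Main} hold. Continuity of $\oT$ is used only in Step~2 of its proof.

Let $\cY$ be the set of continuous functions $y$, defined on an interval $[t_0-\sigma,b]$ with $b\ge t_0$, that extend $y^0$ and satisfy $y(t)\in\cD_t$ on $[t_0,b]$. They are bounded by $\max\{\|y^0\|_\infty,\|\yr\|_\infty+\|\psi\|_\infty\}$. By the BIBO property, all $\oT(y)$ with $y\in\cY$ take values in one ball $\cB_{c_1}$. On this compact ball, $f$ and $g$ are bounded and $g$ is uniformly positive definite. Hence there are $f_{\max},g_{\max},g_{\min}>0$ such that, for all $y\in\cY$ and almost everywhere,
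\begin{equation}\label{eq:Apriori}
f(\oT(y))\in\cB_{f_{\max}},\qquad g(\oT(y))\in\cM,
\end{equation}
where $\cM$ is the compact convex set of all $G\in\R^{m\times m}$ with
\[
\|G\|\le g_{\max},\qquad \langle z,Gz\rangle\ge g_{\min}\|z\|^2\quad\text{for all }z.
\]
Put $\kappa:=f_{\max}+\|\dot y_{\mathrm{ref}}\|_\infty+\|\dot\psi\|_\infty$, and choose $\beta$, $u_{\max}$, and $\tau$ with
\begin{equation}\label{eq:Bounds}
u_{\max}\ge\beta>\frac{\kappa}{g_{\min}},\quad
0<\tau\le\frac{2(g_{\min}\beta-\kappa)}{g_{\max}^2\beta^2}\inf\psi .
\end{equation}
Fix a partition with $|\cP|\le\tau$. We call $(u,y)$ \emph{admissible up to $b$} if $u:[t_0,b)\to\cB_{u_{\max}}$ is a step function and $y\in\cY$ is a response to $u$ on $[t_0-\sigma,b]$.

\begin{alemma}\label{Lem:Step}
Every pair that is admissible up to $t_i$ extends to a pair that is admissible up to $t_{i+1}$.
\end{alemma}

\begin{proof}
Let $r:=\psi(t_i)$. On $[t_i,t_{i+1})$, apply the constant input
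\[
v:=-\beta e(t_i)/r .
\]
Since $\|e(t_i)\|\le r$, we have $\|v\|\le u_{\max}$. Let $\bar f$ and $\bar g$ be $f$ and $g$ followed by the nearest-point projections onto $\cB_{f_{\max}}$ and $\cM$, the latter in the Frobenius norm. These maps are continuous and bounded, so Lemma~\ref{Lem:Exist} continues $y$ up to $t_{i+1}$ as a response of $(\bar f,\bar g,\oT)$ to $v$. It suffices to show $y\in\cY$. Indeed, by~\eqref{eq:Apriori} the projections then have no effect, and $y$ solves~\eqref{eq:Sys}.

Let $t=t_i+h\in(t_i,t_{i+1}]$ and $s:=\beta h/r$. Let $F$ and $G$ be the mean values of $\bar f(\oT(y))$ and $\bar g(\oT(y))$ over $[t_i,t]$. By convexity, $F\in\cB_{f_{\max}}$ and $G\in\cM$. As the input is constant, integration gives
\begin{equation}\label{eq:Identity}
e(t)=(I-sG)e(t_i)+hF-\big(\yr(t)-\yr(t_i)\big).
\end{equation}
Every unit vector $z$ satisfies
\[
\|z-sGz\|^2\le1-2sg_{\min}+s^2g_{\max}^2 .
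\]
Moreover, $h\le\tau$ and~\eqref{eq:Bounds} give $\frac12sg_{\max}^2\le g_{\min}-\kappa/\beta$. Using $x\le\frac12(1+x^2)$, we obtain
\[
\|I-sG\|\le1-sg_{\min}+\tfrac12s^2g_{\max}^2\le1-\kappa h/r .
\]
Now~\eqref{eq:Identity} yields
\begin{align*}
\|e(t)\|&\le r-\kappa h+h\big(f_{\max}+\|\dot y_{\mathrm{ref}}\|_\infty\big)\\
&=\psi(t_i)-h\|\dot\psi\|_\infty\le\psi(t).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:Main}]
\emph{Step 1: Pairs of finite cost.}
Suppose that the closed loop is admissible up to $\hat t\in t_0+\delta\N_0$. For $\hat t=t_0$, this is the hypothesis $y^0(t_0)\in\cD_{t_0}$.

A pair in~\eqref{eq:OCP} has finite cost if and only if $y\in\cY$. Indeed, the set of times with $\|e(t)\|>\psi(t)$ is relatively open, so it is empty or has positive measure, and $\tilde\ell$ is bounded on compact sets.

Since $\hat t$ is a point of $\cP$, finitely many applications of Lemma~\ref{Lem:Step} give a pair of finite cost. Conversely, applying any pair of finite cost on $[\hat t,\hat t+\delta)$ makes the closed loop admissible up to $\hat t+\delta$. By induction, pairs of finite cost exist at all times $\hat t$, and every sequence of choices yields a global solution with (i) and~(ii).

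\emph{Step 2: Minimizers.}
Let $\oT$ be continuous, and let $(u_n,y_n)$ be a minimizing sequence of pairs of finite cost at time $\hat t$. Each $u_n$ is given by the same finite number of values in $\cB_{u_{\max}}$. The $y_n$ extend $\hat y$, and by~\eqref{eq:Apriori} they have the Lipschitz constant $f_{\max}+g_{\max}u_{\max}$ on $[\hat t,\hat t+T]$. By the Bolzano--Weierstrass and Arzel\`a--Ascoli theorems, a subsequence converges uniformly to some $(u^\star,y^\star)$. Here $u^\star$ is a step function with values in $\cB_{u_{\max}}$, and $y^\star\in\cY$ because each $\cD_t$ is closed.

Along a further subsequence, $\oT(y_n)\to\oT(y^\star)$ almost everywhere. By~\eqref{eq:Apriori} and dominated convergence, we may pass to the limit in
\[
y_n(t)=\hat y(\hat t)+\int_{\hat t}^{t}\big(f(\oT(y_n))+g(\oT(y_n))u_n\big)(\theta)\dd\theta .
\]
So $y^\star$ is a response to $u^\star$. Since $\tilde\ell$ is uniformly continuous on compact sets, $J(u_n,y_n)\to J(u^\star,y^\star)$. Thus $(u^\star,y^\star)$ is a minimizer. It has finite cost, so Step~1 applies to it.
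\end{proof}

For completeness, we add the standard existence argument.

\begin{proof}[Proof of Lemma~\ref{Lem:Exist}]
Let $L$ bound $\|f+gv\|$. All solutions are $L$-Lipschitz after time $a$, so they extend to the right endpoint of their domain. By Zorn's lemma, there is a maximal solution $y$ on some $[t_0-\sigma,c]$ with $a\le c\le b$. Suppose that $c<b$. For small $\Delta>0$, the $L$-Lipschitz continuations $\zeta$ of $y$ to $[c,c+\Delta]$ form a nonempty compact convex set on which the local Lipschitz estimate for $\oT$ holds. Therefore
\[
\zeta\mapsto y(c)+\int_c^{\,\cdot}\big(f(\oT(\zeta))+g(\oT(\zeta))v\big)(\theta)\dd\theta
\]
maps this set continuously into itself. Schauder's theorem gives a fixed point, which contradicts maximality.
\end{proof}

\end{document}
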